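# Differentiability in two-stage stochastic nonlinear programming problems: a proof without Rademacher's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaňková proved that the objective function of a two-stage stochastic nonlinear program has partial derivatives at interior points. Her theorem assumes independent stages, Lipschitz and integrable data, and one of three regularity conditions on the constraints. The first decision enters the inner problem only through a differentiable right-hand side with an absolutely continuous law. If the inner problem is convex and remains feasible under small perturbations, the derivatives are expressed by Kuhn–Tucker vectors.

This note gives an elementary proof of the whole theorem. No theorem on differentiability almost everywhere is used, even in one dimension. The derivatives exist because a difference quotient can be moved onto a probability density. The formula for them then follows from Fatou's lemma, for every choice of the Kuhn–Tucker vectors.

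**Keywords and phrases:** Two-stage stochastic programming, optimal value, Lipschitz property, partial derivatives, Kuhn–Tucker vector.

**Classification:** 90C15

## 1 Introduction

In a two-stage model a first decision is taken, a random element is observed, and a second decision is chosen at the least expected cost. This least cost is usually a nonsmooth function of the first decision. Its expectation can nevertheless have derivatives.

Let $\xi^1,\xi^2$ be random vectors with supports $Z^1\subset E_{s_1}$, $Z^2\subset E_{s_2}$, and let $X^1\subset E_{n_1}$, $X^2\subset E_{n_2}$ be nonempty sets. Let $h_0,\dots,h_l$ on $E_{n_1}\times E_{s_1}$, $f_0$ on $E_{n_2}\times E_{s_2}$, and $f_1,\dots,f_l$ on $E_{n_2}$ be continuous real functions. Put $h=(h_1,\dots,h_l)$ and $f=(f_1,\dots,f_l)$. ($E_n$ is Euclidean $n$-space, $\mathsf E$ is expectation, and vector inequalities are read by components.)

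The outer problem is: Find

$$\inf\{\mathsf E\,Q(x,\xi^1)\mid x\in X^1\},\tag{1}$$

where

$$Q(x,z)=h_0(x,z)+\inf\{\mathsf E[f_0(u,\xi^2)\mid\xi^1=z]\ :\ u\in X^2,\ f(u)\le h(x,z)\}.\tag{2}$$

Our aim is a simpler proof of the final and principal result of Kaňková [7], her Theorem 5, on the partial derivatives of $\mathsf E\,Q(x,\xi^1)$. Her proof uses three lemmas on multifunctions, Rademacher's theorem, and a theorem of [5] which supplies the formula for the derivatives. One case of the third lemma is quoted from the report [6].

For linear recourse see Kall [4], and for semidefinite recourse see Claus et al. [1, Lemma 5 and Corollary 2]. General rules for differentiating expectations are in [14, Chapter 7]. The usual method is to show that the integrand is almost surely differentiable and then to integrate. Here the expectation is taken first, so that pointwise differentiability of the optimal value is never needed. No result of [5], [6] or [7] is used.

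**Remark 1.** Our $x,u,f_0$ are $x^1,x^2,\bar f_0^1$ in [7]. The inner cost in (2) has the form required there for Theorem 5 (relation (14) of that paper).

## 2 Problem Analysis

Define

$$g(u)=\mathsf E f_0(u,\xi^2),\qquad \mathcal K(y)=\{u\in X^2: f(u)\le y\},\qquad \varphi(y)=\inf\{g(u)\mid u\in\mathcal K(y)\}.$$

Let $Y=h(X^1\times Z^1)$, let $Y_0$ be its convex hull, and let $Y_0(\varepsilon)$ be the $\varepsilon$-neighbourhood of $Y_0$. For independent $\xi^1,\xi^2$,

$$Q(x,z)=h_0(x,z)+\varphi(h(x,z)).\tag{3}$$

Suppose that $\varphi(y)$ is finite. We call $v\in E_l$ a *Kuhn–Tucker vector* at $y$ if

$$g(u)\ge\varphi(y)+v\cdot(y'-y)\qquad\text{for all } y'\in E_l,\ u\in\mathcal K(y').\tag{4}$$

**Remark 2.** Condition (4) is equivalent to the Lagrangian condition

$$v\le0,\qquad \inf_{u\in X^2}\{g(u)+v\cdot(y-f(u))\}=\varphi(y),$$

as one sees by writing $y'=f(u)+s$ with $s\ge0$. For equality constraints the condition $v\le 0$ is dropped. Thus $-v$ is the multiplier of [12, §28]. Our sign is the one that formula (17) of [7] requires.

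## 3 Some Auxiliary Assertions and Definitions

The first lemma takes the place of Rademacher's theorem. In it, $V$ may depend on $\eta$ in any way.

**Lemma 1.** *Let $\psi$ be a Lipschitz function on $E_l$, and let $\eta,V$ be random vectors in $E_l$. If the law of $\eta$ is absolutely continuous and $\mathsf E\|V\|<\infty$, then*

$$D(t)=\mathsf E\,\frac{\psi(\eta+tV)-\psi(\eta)}{t}$$

*has a finite two-sided limit as $t\to0$.*

**Proof.** Let $\Lambda$ be a Lipschitz constant of $\psi$. By Cauchy's criterion, the existence of a finite limit at $t=0$ is preserved under convergence uniform in $t$.

Replacing $V$ by $W$ changes $D(t)$ by at most $\Lambda\,\mathsf E\|V-W\|$. We may therefore assume that $V$ takes finitely many values. For each value $c$ the measure $P\{\eta\in\cdot\,,\,V=c\}$ is absolutely continuous, and so has a density $p$. Hence $D(t)$ is a finite sum of terms

$$I(t)=\int\frac{\psi(y+tc)-\psi(y)}{t}\,p(y)\,dy .$$

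Replacing $p$ by $\tilde p$ changes $I(t)$ by at most $\Lambda\|c\|\int|p-\tilde p|$. We may therefore assume that $p$ is continuously differentiable with compact support. Then

$$I(t)=\int\psi(y)\,\frac{p(y-tc)-p(y)}{t}\,dy\ \longrightarrow\ -\int\psi(y)\,c\cdot\nabla p(y)\,dy,$$

since for $0<|t|\le1$ the integrands are uniformly bounded and vanish outside a fixed compact set. □

Next we recall the three regularity conditions of [7], each with its constant $C$.

**i.1** $X^2$ is a product of intervals, and the constraints are equations $Au=y$ with $A$ of rank $l$. The set $\mathcal K(y)$ is nonempty for $y\in Y$. The constant $C$ is $l$ times the largest absolute value of an entry of $B^{-1}$, where $B$ runs over the nonsingular $l\times l$ submatrices of $A$.

**i.2** $X^2$ is convex and compact with diameter $M$, and $f_1,\dots,f_l$ are convex on $X^2$. For some $\varepsilon>0$ the set $\mathcal K(y)$ is nonempty for all $y\in Y_0(\varepsilon)$. Here $C=M/\varepsilon_0$ with $0<\varepsilon_0<\varepsilon$.

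**i.3** There are $d_1,\gamma>0$ such that, for every $y\in Y_0(\gamma d_1)$, the set $\mathcal K(y)$ is nonempty and each $u\in\mathcal K(y)$ with an active constraint admits a unit vector $e$ satisfying

$$u+de\in X^2,\qquad f_i(u+de)\le f_i(u)-\gamma d\qquad(0<d<d_1,\ i=1,\dots,l).$$

Here $C=1/\gamma$.

Condition (i.1) is weaker than its original, which asks for $X^2=E_{n_2}$, compact sets $\mathcal K(y)$, and nonsingularity of all $l\times l$ submatrices. The present form also allows nonnegative slack variables.

For (i.1) we use the standard description of the feasible set of a linear program [15, Chapter 8]. If $A$ has rank $l$, every nonnegative solution of $Aw=b$ is a convex combination of nonnegative basic solutions plus a nonnegative solution of $Ar=0$. A basic solution is a vector $B^{-1}b$, with $B$ as above, completed by zeros.

**Lemma 2.** *Let one of (i.1), (i.2), (i.3) hold. If $y,y'\in Y$ and $u\in\mathcal K(y)$, then some $u'\in\mathcal K(y')$ satisfies $\|u'-u\|\le C\|y'-y\|$.*

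**Proof.** We may assume that $\delta=\|y'-y\|>0$.

(i.1) Take $\bar u\in\mathcal K(y')$. After reversing some coordinate axes, which does not affect $C$, we have $\bar u-u\ge0$. The description above, with $b=y'-y$, gives a convex combination $w$ of basic solutions with $0\le w\le\bar u-u$. Then $u'=u+w\in\mathcal K(y')$ and $\|w\|\le\max_B\|B^{-1}b\|\le C\delta$.

(i.2) Put $\bar y=y'+\varepsilon_0(y'-y)/\delta$ and $\theta=\delta/(\delta+\varepsilon_0)$, so that $y'=(1-\theta)y+\theta\bar y$. Take $\bar u\in\mathcal K(\bar y)$. Then $u'=(1-\theta)u+\theta\bar u\in\mathcal K(y')$ and $\|u'-u\|\le\theta M\le C\delta$.

(i.3) We prove the claim for all $y,y'\in Y_0$. By subdividing the segment $[y,y']$ we may assume that $\delta<\gamma d_1$. If $u\in\mathcal K(y')$, take $u'=u$. Otherwise a constraint is active at the last point of the segment for which $u$ is feasible, and (i.3) provides a vector $e$. The point $u'=u+(\delta/\gamma)e$ lies in $X^2$, and $f_i(u')\le y_i-\delta\le y_i'$ for all $i$. □

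The first case is a form of Hoffman's bound [3], proved by the familiar decomposition into vectors with the same signs. The second is the Slater-point argument, as in Robinson [11]. The third assertion is Kaňková's [6], [7].

## 4 Main Results

### 4.1 Convexity

Convexity of $g$ is needed only for the existence of Kuhn–Tucker vectors. This is classical [12, §§28–29], and we include the usual argument.

**Proposition 1.** *Let $X^2$ be convex, and let $g,f_1,\dots,f_l$ be finite and convex on $X^2$. If $\varphi(y)$ is finite and $\mathcal K(y')\ne\emptyset$ for all $y'$ near $y$, then there is a Kuhn–Tucker vector at $y$.*

**Proof.** The set $S=\{(y',r): g(u)\le r\text{ for some }u\in\mathcal K(y')\}$ is convex, and $(y,\varphi(y))$ lies on its boundary. A supporting hyperplane gives $(a,b)\neq0$ with

$$a\cdot(y'-y)+b\,(r-\varphi(y))\ge0\quad\text{on }S.$$

Letting $r\to\infty$ shows that $b\ge0$. If $b=0$, then $a\cdot(y'-y)\ge0$ for all $y'$ near $y$, which forces $a=0$. Hence $b>0$, and $v=-a/b$ satisfies (4). □

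### 4.2 Lipschitz Property

McShane's formula [8] gives the Lipschitz property of $\varphi$ and an extension to $E_l$ in one step.

**Proposition 2.** *Let one of (i.1), (i.2), (i.3) hold. If $g$ is Lipschitz on $X^2$ with constant $L$ and $\varphi>-\infty$ on $Y$, then $\varphi$ agrees on $Y$ with a function $\psi$ that is Lipschitz on $E_l$ with constant $LC$.*

**Proof.** Put

$$\psi(y)=\inf\{g(u)+LC\|y-y'\|\ :\ y'\in Y,\ u\in\mathcal K(y')\}.$$

For $y\in Y$, Lemma 2 shows that each number in the braces is at least $\varphi(y)$. The choice $y'=y$ then gives $\psi(y)=\varphi(y)$. Finally, an infimum of $LC$-Lipschitz functions that is finite at one point is finite and $LC$-Lipschitz everywhere. □

### 4.3 Existence of Partial Derivatives

The assumptions are numbered as in [7].

**D.1** For each $x\in X^1$, the law of $h(x,\xi^1)$ is absolutely continuous on $E_l$.

**D.2** For each $z\in Z^1$, the functions $h_i(\cdot,z)$, $i=0,\dots,l$, are differentiable on $X^1$.

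**D.3** $\xi^1$ and $\xi^2$ are independent.

**Theorem 1** (Kaňková [7, Theorem 5]). *Suppose that*

1. *D.1, D.2 and D.3 hold;*
2. *one of (i.1), (i.2), (i.3) holds;*
3. *$h_i(\cdot,z)$ is Lipschitz on $X^1$ with constant $L_i(z)$, for $z\in Z^1$ and $i=0,\dots,l$;*
4. *$g$ is finite on $X^2$, and $\varphi>-\infty$ on $Y$;*
5. *$f_0(\cdot,z)$ is Lipschitz on $X^2$ with constant $L_f(z)$, for $z\in Z^2$, and $\mathsf E L_f(\xi^2)<\infty$;*
6. *$\varphi(h(x,\xi^1))$, $h_0(x,\xi^1)$ and $L_i(\xi^1)$ are integrable, for $x\in X^1$ and $i=0,\dots,l$.*

*Then $\mathsf E\,Q(x,\xi^1)$ has all its partial derivatives at every interior point $x$ of $X^1$. Suppose in addition that*

7. *$X^2$ is convex and, for some $\varepsilon>0$, $\mathcal K(y)\neq\emptyset$ for all $y\in Y_0(\varepsilon)$;*
8. *$f_1,\dots,f_l$ and all $f_0(\cdot,z)$, $z\in Z^2$, are convex on $X^2$.*

*Then a Kuhn–Tucker vector $v(y)$ exists at each $y\in Y$. For any choice of these vectors, any interior point $x$ and $j=1,\dots,n_1$,*

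$$\frac{\partial\,\mathsf E\,Q(x,\xi^1)}{\partial x_j}=\frac{\partial\,\mathsf E\,h_0(x,\xi^1)}{\partial x_j}+\mathsf E\sum_{i=1}^l v_i(h(x,\xi^1))\,\frac{\partial h_i(x,\xi^1)}{\partial x_j},\tag{5}$$

*the sum being almost surely equal to an integrable random variable.*

(In [7] the factor $v_i$ is misprinted as $v_j$.)

**Proof.** By 4 and 5, $g$ is Lipschitz with constant $L=\mathsf E L_f(\xi^2)$. Take $\psi$ from Proposition 2. Fix an interior point $x$ and a coordinate vector $e_j$. For small $|t|$ put

$$\eta_t=h(x+te_j,\xi^1),\qquad V=\frac{\partial h(x,\xi^1)}{\partial x_j},$$

and for $t\ne0$ put

$$V_t=\frac{\eta_t-\eta_0}{t},\qquad q_t=\frac{\psi(\eta_t)-\psi(\eta_0)}{t}.$$

On the almost sure event $\xi^1\in Z^1$ we have $\eta_t\in Y$, and so $\psi(\eta_t)=\varphi(\eta_t)$.

By 3, $\|V_t\|\le\sum_{i=1}^lL_i(\xi^1)$, which is integrable by 6. Hence D.2 and dominated convergence give $\mathsf E\|V_t-V\|\to0$. The same reasoning shows that $\partial\,\mathsf E h_0(x,\xi^1)/\partial x_j$ exists. Now

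$$\Big|\,\mathsf E q_t-\mathsf E\,\frac{\psi(\eta_0+tV)-\psi(\eta_0)}{t}\Big|\le LC\,\mathsf E\|V_t-V\|\to0 .$$

By D.1 and Lemma 1, $\mathsf E q_t$ has a finite limit $m$ as $t\to0$. In view of (3), this proves the first assertion.

Under 7 and 8 the function $g$ is convex, so Kuhn–Tucker vectors exist by Proposition 1. Write $v=v(\eta_0)$. Inequality (4) gives $q_t\ge v\cdot V_t$ for $t>0$ and $q_t\le v\cdot V_t$ for $t<0$. Therefore

$$\alpha:=\limsup_{k\to\infty}q_{-1/k}\ \le\ v\cdot V\ \le\ \liminf_{k\to\infty}q_{1/k}=:\beta .$$

Since $|q_t|\le LC\sum_{i=1}^lL_i(\xi^1)$, the random variables $\alpha,\beta$ are integrable, and Fatou's lemma gives $\mathsf E\beta\le m\le\mathsf E\alpha$. Hence $\alpha=v\cdot V=\beta$ almost surely and $\mathsf E(v\cdot V)=m$. This is (5). □

### 4.4 Discussion

The saving can be measured against the standard proof of Rademacher's theorem [2, §3.1]; another proof is in [9]. The standard proof has four steps:

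1. Lebesgue's theorem on differentiability almost everywhere in one dimension.
2. A measurability and Fubini argument for each direction.
3. A test-function identity, which gives linearity in the direction.
4. A passage from countably many directions to total differentiability.

Lemma 1 keeps only the substitution from step 3, and the idea is borrowed from there. The same substitution is known in simulation as the "push out" method [13]. The other steps are replaced by the density in $L^1$ of simple functions and of smooth functions. Exchanging the curve $\eta_t$ for its tangent is the usual reason why Gâteaux and Hadamard directional derivatives of Lipschitz maps coincide.

Formula (5), which [7] takes from [5], follows here from the first assertion and inequality (4) alone. The multipliers need not be shown to be unique, bounded or measurable, nor identified with a gradient of $\varphi$. The same proof therefore gives (5) under assumptions 1–6 whenever a Kuhn–Tucker vector exists at $h(x,\xi^1)$ almost surely.

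Unlike Rademacher's theorem [10], the argument does not establish differentiability of $\varphi$ itself almost everywhere. Theorem 1 makes no such assertion.

## References

[1] M. Claus, R. Schultz, K. Spürkel and T. Wollenberg: *On risk-averse stochastic semidefinite programs with continuous recourse.* arXiv:1812.09879, 2018.

[2] L. C. Evans and R. F. Gariepy: *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton 1992.

[3] A. J. Hoffman: *On approximate solutions of systems of linear inequalities.* J. Res. Nat. Bur. Standards 49, 1952, 263–265.

[4] P. Kall: *Stochastic Linear Programming.* Springer-Verlag, Berlin 1976.

[5] V. Kaňková: *A note on the differentiability in two-stage stochastic nonlinear programming problems.* Kybernetika 24, 1988, 3, 207–215.

[6] V. Kaňková: *On objective functions in multistage stochastic nonlinear programming problems.* Research Report ÚTIA AV ČR No. 1839, Prague 1995 (cited after [7]).

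[7] V. Kaňková: *Convexity, Lipschitz property and differentiability in two-stage stochastic nonlinear programming problems.* Institute of Information Theory and Automation, Prague 1996.

[8] E. J. McShane: *Extension of range of functions.* Bull. Amer. Math. Soc. 40, 1934, 837–842.

[9] A. Nekvinda and L. Zajíček: *A simple proof of the Rademacher theorem.* Časopis pro pěstování matematiky 113, 1988, 4, 337–341.

[10] H. Rademacher: *Über partielle und totale Differenzierbarkeit von Funktionen mehrerer Variabeln und über die Transformation der Doppelintegrale.* Math. Ann. 79, 1919, 340–359.

[11] S. M. Robinson: *An application of error bounds for convex programming in a linear space.* SIAM J. Control 13, 1975, 271–273.

[12] R. T. Rockafellar: *Convex Analysis.* Princeton University Press, Princeton 1970.

[13] R. Y. Rubinstein: *Sensitivity analysis of discrete event systems by the "push out" method.* Annals of Operations Research 39, 1992, 229–250.

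[14] A. Shapiro, D. Dentcheva and A. Ruszczyński: *Lectures on Stochastic Programming: Modeling and Theory.* SIAM, Philadelphia 2009.

[15] A. Schrijver: *Theory of Linear and Integer Programming.* Wiley, Chichester 1986.
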